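\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\BB}{\mathscr{B}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{A Sharp Truncation Theorem For Control Systems Driven By Multidimensional
Teugels Martingales With Exponentially Tempered Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which frequencies can be reached with the Teugels martingales of order at most $N$ of an $n$-dimensional L\'evy process. Let the L\'evy density be locally bounded below and equal to $e^{-q(z)+o(|z|)}$ at infinity, where $q$ is continuous, positive and homogeneous of degree one. Neither convexity nor symmetry is assumed. Up to a factor $1+o(1)$, the reachable frequencies fill the convex body $(\log N)K$, where $K=\{\xi:2\pi\,\xi\cdot\theta\le q(\theta)+q(-\theta)\text{ for all }\theta\}$. For pure-jump processes with stable-like small jumps this gives the exact asymptotics of the optimal quadratic cost for digital options and puts. The proof also gives a universality limit for multivariate orthogonal polynomials, and a predictable representation theorem for a class of processes without exponential moments. This class contains processes for which the Teugels martingales of every one-dimensional projection are incomplete.
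\end{abstract}

\begin{keyword}
Stochastic optimal control\sep L\'evy processes\sep Teugels martingales\sep
Predictable representation\sep Weighted polynomial approximation.

{\bf MSC Subject Classification 2020}: 93E20\sep 60G51\sep 60G44\sep 41A10\sep 42C05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Teugels martingales are a standard tool in stochastic control with L\'evy noise. Nualart and Schoutens \cite{NS1} obtained them by orthogonalizing the power jump processes, and proved the predictable representation property when the L\'evy measure has an exponential moment. This led to backward equations \cite{NS2}, to the completion of L\'evy markets by power-jump assets \cite{CNS}, and to maximum principles and Bellman equations (see, for example, \cite{TZ,LMT}). Lin \cite{L1,L2} introduced the mixed Teugels martingales of a multidimensional L\'evy process and studied control systems driven by them. For the present form of the maximum principle with controlled jumps, which is not used here, we refer to Ma, Meng and Tang \cite{MMT}.

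The representation property needs the whole infinite family, whereas a controller can act through only finitely many martingales. One therefore wants to know what can be achieved with those of order at most $N$. We know of no earlier rate for this problem, even in dimension one.

The question belongs to weighted polynomial approximation. Completeness of the family amounts to density of polynomials (Di Tella and Engelbert \cite{DE}). In several variables the usual criteria for this go through marginals or Carleman's condition (Petersen \cite{Pe}, de Jeu \cite{dJ}). For the weight $e^{-|x|}$ on the line, the scale $\log N$ was found by Freud, Giroux and Rahman \cite{FGR}; see also Nevai and Totik \cite{NT} and Lubinsky \cite{Lu}. Bizeul and Klartag \cite{BK} treated products of this weight, and Koehler and Wu \cite{KWu} gave upper bounds for general multivariate measures. These multivariate results give orders of magnitude. Exact limit theorems are known on the line (Kriecherbauer and McLaughlin \cite{KM}, Ganzburg \cite{Ga}) and on special compact sets such as the ball and the simplex (Kro\'o and Lubinsky \cite{KL}).

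This paper finds the exact threshold in every dimension for L\'evy measures that decay like $e^{-q(z)}$, with $q$ homogeneous of degree one, in the sense of Assumptions \ref{A1} and \ref{A2}. The normal inverse Gaussian, variance gamma, Meixner and CGMY processes are of this kind. Put
\begin{equation}\label{K}
K=\Big\{\xi\in\R^n:\ \xi\cdot\theta\le\frac{q(\theta)+q(-\theta)}{2\pi}\ \text{ for all }\theta\in\R^n\Big\}.
\end{equation}
By Theorem \ref{main}, the target $e^{i\xi\cdot L(T)}$ is reached with error at most $\exp(-N^c)$ if $\xi\in(1-\varepsilon)(\log N)K$. The error is at least $c/|\xi|$ if $\xi\notin(1+\varepsilon)(\log N)K$.

There are three main consequences. First, the worst error over Lipschitz payoffs decays only like a power of $\log N$. For pure-jump processes with stable-like small jumps it has exact order $1/\log N$, and we obtain the leading constant for individual payoffs such as digitals and puts (Theorems \ref{worst} and \ref{exact}). Secondly, only the sum $q(\theta)+q(-\theta)$ matters. Completeness needs exponential decay in just one of each pair of opposite directions, provided that $e^{|z|^\beta}$ is also integrable, in the sense of Corollary \ref{complete}, for a suitable $\beta<1$. The mixed martingales can thus be complete although those of every projection $a\cdot L$ are not. Finally, at continuity points of the density, the Christoffel--Darboux kernel has a universal limit, the Fourier transform of the indicator of $K$ (Theorem \ref{univ}).

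The approximating polynomials are built from an extension operator that Cohen \cite{Co} used, together with H\"ormander's $\bar\partial$ estimate, to prove a Beurling--Malliavin theorem in higher dimensions. The operator, the formula for its Levi form and the $\bar\partial$ scheme are taken from there. The observation added here is that, for weights of degree close to one, plurisubharmonicity is decided by the even part of the weight alone. The converse estimate adapts the classical Poisson integral argument.

The paper is organized as follows. Section 2 recalls the multidimensional Teugels martingales. Section 3 states the problem and the assumptions, and constructs the plurisubharmonic weight. Section 4 proves the threshold theorem, the completeness criterion and the universality limit. Section 5 computes the optimal costs, and Section 6 concludes.

\section{Multidimensional Teugels martingales}

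Let $L$ be an $\R^n$-valued L\'evy process with its augmented natural filtration $(\mathscr F_t)$, and fix $T>0$. Denote by $B$ its Gaussian part, with covariance $\Sigma$, by $\nu$ its L\'evy measure and by $\tilde J$ its compensated jump measure. Write $\E e^{i\xi\cdot L(t)}=e^{-t\psi(\xi)}$. We always suppose that $\int|z|^k\nu(dz)<\infty$ for all $k\ge2$.

Let $\HH$ be the Hilbert space of pairs $(b,f)\in\C^n\times L^2(\nu)$, modulo null elements, with
\[
\|(b,f)\|^2=\bar b\cdot\Sigma b+\int|f|^2d\nu .
\]
For a predictable $\HH$-valued process $Z=(b,f)$ put
$I(Z)=\int_0^Tb\cdot dB+\int_0^T\!\!\int f\,d\tilde J$.
The following result is classical \cite{KW}.

\begin{lem}\label{prp}
Every $F\in L^2(\mathscr F_T)$ has a unique representation $F=\E F+I(Z^F)$, and $\E|I(Z)|^2=\E\int_0^T\|Z(t)\|^2dt$.
\end{lem}

A smooth function $f$ with $f(0)=0$ is identified with $(\nabla f(0),f)$. Let $\PP_N\subset\HH$ be the space of polynomials of total degree at most $N$ that vanish at $0$, and let $\Pi_N$ be the orthogonal projection onto it. Orthonormalize the monomials $z^{\bm p}$, $|\bm p|\ge1$, in graded lexicographic order, and discard the dependent ones. This gives polynomials $P_{\bm p}$. The \emph{Teugels martingales} are
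\[
H^{\bm p}(t)=I(1_{[0,t]}P_{\bm p}),
\]
and $|\bm p|$ is the order of $H^{\bm p}$. They are called \emph{complete} if they have the predictable representation property. By Lemma \ref{prp}, this holds exactly when $\bigcup_N\PP_N$ is dense in $\HH$.

Set $e_\xi(z)=e^{i\xi\cdot z}-1$. Then $\|e_\xi\|^2=2\re\psi(\xi)\le C|\xi|^2$, and It\^o's formula gives
\begin{equation}\label{Zexp}
Z^F(t)=e^{i\xi\cdot L(t-)-(T-t)\psi(\xi)}\,e_\xi\qquad\text{for }F=e^{i\xi\cdot L(T)} .
\end{equation}
The $e_\xi$ are total in $\HH$. Indeed, if $(b,f)$ is orthogonal to all of them, second differences in $\xi$ give $\int e^{i\xi\cdot z}(1-\cos\eta\cdot z)\bar f\,d\nu=0$ for all $\xi,\eta$. Hence $f=0$, and then $\Sigma b=0$.

\section{Notation and preliminary lemmas}

Consider the truncated control system
\begin{equation}\label{sys}
dx(t)=\sum_{1\le|\bm p|\le N}v_{\bm p}(t)\,dH^{\bm p}(t),\qquad x(0)=x_0 .
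\end{equation}
The constant $x_0$ and the square integrable predictable controls $v_{\bm p}$ are free. For a target $F\in L^2(\mathscr F_T)$, the optimal cost is
\[
E_N(F)^2=\inf_{x_0,v}\E|x(T)-F|^2 .
\]
Complex values are allowed, and the costs of the real and imaginary parts add. By Lemma \ref{prp},
\begin{equation}\label{cost}
E_N(F)^2=\E\int_0^T\|(1-\Pi_N)Z^F(t)\|^2dt .
\end{equation}
Thus $E_N$ is a seminorm bounded by the $L^2$ norm. It vanishes on polynomials in $L(T)$ of degree at most $N$. From (\ref{Zexp}),
\begin{equation}\label{kappaN}
\kappa_N(\xi):=E_N\big(e^{i\xi\cdot L(T)}\big)^2=\dist(e_\xi,\PP_N)^2\int_0^Te^{-2t\re\psi(\xi)}dt\ \le1 .
\end{equation}

Let $q:\R^n\to[0,\infty)$ be continuous and positively homogeneous of degree one, with
\begin{equation}\label{pos}
\rho(\theta):=\frac{q(\theta)+q(-\theta)}{2\pi}>0\qquad\text{for all }\theta\ne0 .
\end{equation}
Then $K$ in (\ref{K}) is a symmetric convex body. Its gauge is $|\xi|_K=\max_{|\theta|=1}\xi\cdot\theta/\rho(\theta)$, and its support function satisfies $h_K\le\rho$.

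\begin{assu}\label{A1}
For every $c\in(0,1)$, $\int_{|z|>1}\exp\big((1-c)q(z)+|z|^{1-c}\big)\,\nu(dz)<\infty$.
\end{assu}

\begin{assu}\label{A2}
For every $c>0$ there is $C$ such that $\exp(-q(z)-c|z|)\,dz\le C\,\nu(dz)$ on $\R^n$.
\end{assu}

Both hold if $q>0$ off the origin and $\nu$ has a density that is locally bounded below and equals $e^{-q(z)+o(|z|)}$ at infinity. They also allow $q$ to vanish in some directions.

Below, $c$ and $C$ are positive constants independent of $N$ and $\xi$. We write $\Lambda=\log N$, $\zeta=x+iy\in\C^n$ and $\hat f(\xi)=\int e^{-i\xi\cdot z}f(z)\,dz$. The support of $\hat f$ is called the spectrum of $f$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{lem}\label{minor}
Let $0<\delta<1/5$. There is a function $Q$, homogeneous of degree one and smooth off the origin, with $0\le Q\le(1-\delta/2)\,q/2$, such that $s(x)=(Q(x)+Q(-x))/\pi$ satisfies
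\[
s\ge(1-2\delta)h_K,\qquad D^2s(\theta)(v,v)\ge c|v|^2\quad(|\theta|=1,\ v\perp\theta).
\]
\end{lem}

Proof. Average $(1-\frac32\delta)h_K$ smoothly over rotations close to the identity, and add a small multiple of $|x|$. This gives a smooth even homogeneous $s$ with the stated convexity and $(1-2\delta)h_K\le s\le(1-\delta)h_K$. For small $\eta>0$, mollify $(q-\eta)_+$ on the unit sphere to get a smooth $q_1$ with $(q-2\eta)_+\le q_1\le q$. On the sphere put
\[
Q(\theta)=\frac{\pi s(\theta)\,q_1(\theta)}{q_1(\theta)+q_1(-\theta)}\le\frac{\pi(1-\delta)\rho(\theta)\,q(\theta)}{2\pi\rho(\theta)-4\eta},
\]
and extend by homogeneity. The bound on $Q$ follows for small $\eta$. $\Box$

For $M\ge2$ and $0<\gamma\le1/2$ define
\[
\lambda(r)=(1+r^2/M^2)^{-\gamma/2},\qquad \omega(x)=(1-\chi(|x|))\,\lambda(|x|)\,Q(x),
\]
and, following \cite{Co},
\[
U(x+iy)=\frac1\pi\int_\R\frac{\omega(x+ty)}{1+t^2}\,dt .
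\]

\begin{lem}\label{psh}
Let $n\ge2$. There are $\gamma$ and $C$, independent of $M$, such that $U$ is continuous and plurisubharmonic on $\C^n$, and
\begin{equation}\label{Uup}
0\le U(\zeta)\le CM^\gamma|\zeta|^{1-\gamma},\qquad U(x+iy)\le Q(x)+C\log M\quad(|y|\le2).
\end{equation}
Moreover, if $M=N^{1-\delta}$, $R=N^\delta$ and $N$ is large, then
\begin{equation}\label{Ulow}
U(x+iy)\ge(1-5\delta)\,s(y)\log N\qquad(|\zeta|\le2R).
\end{equation}
\end{lem}

Proof. We have $|r\lambda'|+|r^2\lambda''|\le C\gamma\lambda$. Hence, with constants independent of $\gamma$ and $M$,
\begin{equation}\label{symb}
|D^j\omega(x)|\le C\lambda(|x|)(1+|x|)^{1-j}\quad(j\le2),\qquad
D^2\omega(x)=\lambda(|x|)\big(D^2Q(x)+O(\gamma/|x|)\big)\quad(|x|\ge2).
\end{equation}
So $U$ is continuous, and for $y\ne0$ we may differentiate twice under the integral. The mixed derivatives cancel, and
\[
4\,\frac{\partial^2U}{\partial\zeta_j\partial\bar\zeta_k}=U_{x_jx_k}+U_{y_jy_k}=\frac1\pi\int_\R\partial_j\partial_k\omega(x+ty)\,dt .
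\]
This real symmetric matrix annihilates $y$, because $\nabla\omega$ vanishes at infinity. It is therefore nonnegative provided that
\begin{equation}\label{xray}
\int_\R D^2\omega(b+t\theta)(v,v)\,dt\ge0\qquad(|\theta|=|v|=1,\ b\perp\theta,\ v\perp\theta).
\end{equation}
Put $d=2+2|b|$. By (\ref{symb}), the range $|t|\le d$ contributes $O(\lambda(d))$. For $t>d$,
\[
D^2\omega(b+t\theta)+D^2\omega(b-t\theta)=\frac{\lambda(t)}t\big(\pi D^2s(\theta)+O(\gamma)+O(d/t)\big).
\]
Also $\lambda(d)(d/t)^\gamma\le\lambda(t)\le\lambda(d)$. For small $\gamma$ the integral in (\ref{xray}) is thus at least
\[
(c-C\gamma)\int_d^\infty\frac{\lambda(t)}t\,dt-C\lambda(d)\ \ge\ \lambda(d)\Big(\frac{c-C\gamma}{\gamma}-C\Big)>0 .
\]
Fix such a $\gamma$. Then $U$ is plurisubharmonic off $\R^n$.

Consider a complex line whose direction has linearly independent real and imaginary parts. It meets $\R^n$ in at most one point, and a point is removable for continuous subharmonic functions. Such lines are dense because $n\ge2$. By continuity, $U$ is subharmonic on every complex line.

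The first bound in (\ref{Uup}) follows from $\omega(x)\le CM^\gamma|x|^{1-\gamma}$. Integrating the gradient bound along a segment gives
$|\omega(x+v)-\omega(x)|\le C\min(|v|,M^\gamma|v|^{1-\gamma})$,
and this implies the second.

For (\ref{Ulow}), let $y\ne0$ and keep only the range $R^2\le|ty|\le M/R$. There $|t|\ge R/2$ and $\lambda(|x\pm ty|)=1-o(1)$. Since $Q$ is Lipschitz and $|x|\le2|ty|/R$,
\[
\omega(x+ty)+\omega(x-ty)\ge(1-o(1))\,\pi|t|\,s(y),
\]
uniformly. Thus $U\ge(1-o(1))s(y)\log(M/R^3)$, and $\log(M/R^3)=(1-4\delta)\log N$. $\Box$

We also use the following case of H\"ormander's estimate \cite[Theorem 4.4.2]{Ho}.

\begin{lem}\label{dbar}
Let $\varphi$ be plurisubharmonic on $\C^n$, and let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-2\varphi}<\infty$. There is $g$ with $\bar\partial g=f$ and
$\int|g|^2e^{-2\varphi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-2\varphi}$.
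\end{lem}

\section{The frequency threshold and predictable representation}

\begin{theorem}\label{main}
Let $q$ satisfy (\ref{pos}) and let $0<\varepsilon<1$. There is $c>0$ such that the following holds for all large $N$.

1) If $|\xi|_K\le(1-\varepsilon)\log N$, there is a polynomial $P$ of degree at most $N$ with
\begin{equation}\label{pass}
|e^{i\xi\cdot\zeta}-P(\zeta)|\le\exp\Big(-N^c+\frac{1-c}2\,q(x)+|x|^{1-c}\Big)\qquad(x\in\R^n,\ |y|\le1).
\end{equation}
The constant in (\ref{pass}) depends only on $q$ and $\varepsilon$. Under Assumption \ref{A1}, both $\dist(e_\xi,\PP_N)$ and $E_N(e^{i\xi\cdot L(T)})$ are at most $\exp(-N^c)$.

2) Let Assumption \ref{A2} hold. If $|\xi|_K\ge(1+\varepsilon)\log N$, every polynomial $P$ of degree at most $N$ satisfies
\begin{equation}\label{stop}
\Big|\int_{\R^n}P(z)\,e^{-|z|^2-i\xi\cdot z}\,dz\Big|\le e^{-c|\xi|^2}\|P\|_{L^2(\nu)} .
\end{equation}
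Moreover $\dist(e_\xi,\PP_N)\ge c$ and $E_N(e^{i\xi\cdot L(T)})\ge c/|\xi|$.

Consequently, under both assumptions, the least order $N(\xi)$ for which $E_N(e^{i\xi\cdot L(T)})\le|\xi|^{-2}$ satisfies
\begin{equation}\label{order}
\log N(\xi)\sim|\xi|_K\qquad(|\xi|\to\infty).
\end{equation}
\end{theorem}

\noindent\textbf{Proof}

\textsl{Step 1. Approximation by an entire function.} In proving (\ref{pass}) we may suppose $n\ge2$. For $n=1$, apply the result to $q(z_1)+|z_2|$ and the frequency $(\xi,0)$, and put $\zeta_2=0$.

Take $\delta=\varepsilon/7$, $M=N^{1-\delta}$ and $R=N^\delta$. Since $(1-5\delta)(1-2\delta)\ge1-\varepsilon$, (\ref{Ulow}) gives
\begin{equation}\label{dom}
|e^{i\xi\cdot\zeta}|\le e^{U(\zeta)}\qquad(|\zeta|\le2R).
\end{equation}
The function $\varphi=U+|\zeta|^{1/2}$ is plurisubharmonic. Put $G(\zeta)=\chi(|\zeta|/R)e^{i\xi\cdot\zeta}$. The form $\bar\partial G$ is supported in $R\le|\zeta|\le2R$. By (\ref{dom}) and Lemma \ref{dbar} there is $g$ with $\bar\partial g=\bar\partial G$ and
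\begin{equation}\label{gL2}
\int|g|^2e^{-2\varphi}(1+|\zeta|^2)^{-2}\le CR^{2n}e^{-2\sqrt R}.
\end{equation}
Then $\Phi=G-g$ is entire. The mean value inequality, with (\ref{Uup}), (\ref{dom}) and (\ref{gL2}), gives
\begin{equation}\label{growth}
|\Phi(\zeta)|\le\exp\big(CM^\gamma(1+|\zeta|)^{1-\gamma}\big).
\end{equation}

Now let $|y|\le1$, and let $D$ be the unit ball of $\C^n$ centred at $\zeta$. We use the interior estimate
\[
|g(\zeta)|\le C\|g\|_{L^2(D)}+C\sup_D|\bar\partial g| .
\]
On $D$ we have $\varphi\le Q(x)+|x|^{1/2}+C\log N$, by (\ref{Uup}). The quantities $\sup_D|\bar\partial g|$ and $|G(\zeta)-e^{i\xi\cdot\zeta}|$ are at most $N^C$, and they vanish unless $|x|\ge R-2$. Hence
\begin{equation}\label{entire}
|e^{i\xi\cdot\zeta}-\Phi(\zeta)|\le N^C\exp\big(-\sqrt R+Q(x)+2|x|^{1/2}\big)\qquad(|y|\le1).
\end{equation}

\textsl{Step 2. Truncating the Taylor series.} Let $P$ be the Taylor polynomial of $\Phi$ of degree $N$, and put $r=N^{1+\gamma\delta}$. Then $M^\gamma r^{1-\gamma}=N^{1-\gamma^2\delta}$. By (\ref{growth}) and Cauchy's inequality, the homogeneous part of $\Phi$ of degree $j$ is bounded by $e^{o(N)}(|\zeta|/4r)^j$. Thus
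\[
|\Phi(\zeta)-P(\zeta)|\le e^{o(N)}2^{-N}\qquad(|\zeta|\le2r).
\]
Choose $\beta\in(1/2,1)$ with $\beta(1+\gamma\delta)>1$. For $|\zeta|\ge2r$, $|y|\le1$ and large $N$,
\[
|P(\zeta)|+|e^{i\xi\cdot\zeta}|\le|\zeta|^N\le\exp(-N+|x|^\beta).
\]
Together with (\ref{entire}), this proves (\ref{pass}) for any $c<\min(\delta/2,1-\beta)$.

By Cauchy's inequality, the gradient of $e^{i\xi\cdot z}-P(z)$ is $O(e^{-N^c})$ on the real unit ball. This controls the Gaussian part and the small jumps, and Assumption \ref{A1} controls the large jumps. So $\|e_\xi-(P-P(0))\|\le Ce^{-N^c}$. After decreasing $c$, part 1) follows from (\ref{kappaN}).

\textsl{Step 3. Growth of polynomials in imaginary directions.} Let $\deg P\le N$ and $\|P\|_{L^2(\nu)}\le1$. Fix a small $\eta>0$; constants may now depend on it. Approximating $q$ by a Lipschitz homogeneous function gives
$q(z+z')\le q(z)+\eta|z|+C|z'|$.
On a unit cube, the Legendre expansion gives $\sup|P|\le(N+1)^n\|P\|_{L^2}$. By Assumption \ref{A2} we obtain
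\[
|P(z)|\le CN^n\exp\big(q(z)/2+\eta|z|\big),\qquad z\in\R^n .
\]
For $x\in\R^n$ and a unit vector $\theta$, put $f(u)=P(x+u\theta)$ and $b=C(\log N+|x|)$. Then
\[
\log|f(u)|\le b+q(u\theta)/2+2\eta|u|\qquad(u\in\R).
\]
In particular $\log|f|\le b+CN$ on $[-N,N]$. Chebyshev's inequality for polynomials then gives
\[
\log|f(u)|\le b+CN+N\log(2|u|/N)\qquad(|u|\ge N).
\]
Insert the first bound for $|u|\le N$ and the second for $|u|>N$ into the Poisson inequality
\[
\log|f(-it)|\le\frac t\pi\int_\R\frac{\log|f(u)|}{u^2+t^2}\,du .
\]
The range $|u|>N$ adds $O(t)$ beyond the constant $b$. For $t\ge1$ and large $N$ we get
\begin{equation}\label{bern}
\log|P(x-it\theta)|\le C(\log N+|x|)+t\,(\rho(\theta)+3\eta)\log N .
\end{equation}

\textsl{Step 4. Shifting the contour.} Let $|\xi|_K\ge(1+\varepsilon)\log N$, and choose a unit $\theta$ with $\xi\cdot\theta=|\xi|_K\rho(\theta)$. If $\eta$ is small in terms of $\varepsilon$ and $q$, then
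\[
\xi\cdot\theta-(\rho(\theta)+3\eta)\log N\ge c_1|\xi|
\]
for some $c_1>0$. Move the integral in (\ref{stop}) to $\R^n-it\theta$. By (\ref{bern}) it is at most $N^C\exp(t^2-c_1t|\xi|)$. Take $t=c_1|\xi|/2$. Since $|\xi|\ge c\log N$, the factor $N^C$ is absorbed, and (\ref{stop}) follows.

\textsl{Step 5. The lower bound for the cost.} Apply (\ref{stop}) to $P=\Pi_Ne_\xi$, whose norm is at most $C|\xi|$. As $e^{-|z|^2}dz\le C\nu(dz)$,
\[
\pi^{n/2}-o(1)\le\Big|\int(e_\xi-P)\,e^{-|z|^2-i\xi\cdot z}dz\Big|\le C\|e_\xi-P\| .
\]
Thus $\dist(e_\xi,\PP_N)\ge c$. The bound on $E_N$ follows from (\ref{kappaN}) and $\re\psi(\xi)\le C|\xi|^2$. Finally, (\ref{order}) follows from 1) and 2), because $E_N$ decreases in $N$. $\Box$

\medskip
For example, take the normal inverse Gaussian process with $q(z)=a|z|-b\cdot z$, $|b|<a$. Here $K$ is the ball of radius $a/\pi$, whatever the skewness $b$. The coordinate $L_1$ is of the same type, with $a$ replaced by $a_1=(a^2-b_2^2-\dots-b_n^2)^{1/2}$. The target $e^{iuL_1(T)}$ therefore needs $\log N\sim\pi|u|/a$ with the mixed martingales, and $\log N\sim\pi|u|/a_1$ with those of $L_1$ alone. There are $O(N^n)$ mixed martingales of order at most $N$. So when $a>na_1$, they are more efficient even in total number.

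The next result goes beyond the exponential moment hypothesis of \cite{NS1,L1,L2}.

\begin{cor}\label{complete}
1) For every $q$ satisfying (\ref{pos}) there is $\beta<1$ such that the Teugels martingales are complete whenever
\[
\int_{|z|>1}\exp\big(q(z)+|z|^\beta\big)\,\nu(dz)<\infty .
\]

2) Let $q\ge0$ be any Lipschitz function that is homogeneous of degree one. Let $\nu(dz)=e^{-q(z)-\ell(|z|)}dz$, where $\ell(r)=r/\log^2(e+r)$. The Teugels martingales are complete if and only if $q(\theta)+q(-\theta)>0$ for all $\theta\neq0$.

3) There is a planar L\'evy process whose Teugels martingales are complete, while those of $a\cdot L$ are incomplete in the filtration of $a\cdot L$ for every $a\ne0$.
\end{cor}

Proof. 1) Take $c$ from (\ref{pass}) with $\varepsilon=1/2$, and put $\beta=1-c/2$. As in Step 2, $\dist(e_\xi,\PP_N)\to0$ for each $\xi$. The $e_\xi$ are total.

2) Sufficiency follows from 1). For necessity we use Krein's theorem \cite{Ak}: if a weight $w$ on $\R$ has all moments and $\int(1+u^2)^{-1}\log w(u)\,du>-\infty$, then the polynomials are not dense in $L^2(w)$. Take $f\ne0$ orthogonal to the polynomials for $w(u)=e^{-\ell(|u|)}$. Suppose $q(\theta)=q(-\theta)=0$ with $|\theta|=1$. Let $\mu$ be the measure $w(\theta\cdot z)\,dz$ on the unit tube around $\R\theta$. As $q$ is bounded on the tube, $\mu\le C\nu$. The function $f(\theta\cdot z)\,d\mu/d\nu$ is then a nonzero element of $L^2(\nu)$ orthogonal to all polynomials.

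3) In 2), let $q$ be the distance to the union of three rays from $0$ at mutual angles $2\pi/3$. This union contains no line, so (\ref{pos}) holds. Each form $a\cdot z$ is positive on one ray and negative on another. Integrating over unit tubes around these rays shows that the L\'evy density of $a\cdot L$ is at least $ce^{-C\ell(|u|)}$. Krein's theorem applies as before. $\Box$

\medskip
Theorem \ref{main} also determines the local behaviour of the orthogonal polynomials themselves.

\begin{theorem}\label{univ}
Let $\mu$ be a finite measure satisfying Assumptions \ref{A1} and \ref{A2}, with a continuous density $w$ near a point $x$. Let $\mathsf K_N$ be the reproducing kernel in $L^2(\mu)$ of all polynomials of degree at most $N$. Then, locally uniformly in $a,b\in\R^n$,
\[
\frac{w(x)}{(\log N)^n}\,\mathsf K_N\Big(x+\frac a{\log N},\,x+\frac b{\log N}\Big)\longrightarrow\frac1{(2\pi)^n}\int_Ke^{i\xi\cdot(a-b)}\,d\xi .
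\]
\end{theorem}

Proof. We have $w(x)>0$ by Assumption \ref{A2}, and the proof of (\ref{stop}) applies to $\mu$. Write $\tilde P(a)=P(x+a/\Lambda)$ and $\|P\|_N^2=\Lambda^nw(x)^{-1}\int|P|^2d\mu$. Let $W$ be the space of functions in $L^2(\R^n)$ with spectrum in $K$.

Suppose that $\deg P_N\le N$ and $\|P_N\|_N$ is bounded. The functions $\tilde P_N(a)\exp(|x|^2-|x+a/\Lambda|^2)$ are bounded in $L^2(\R^n)$. By (\ref{stop}), their Fourier transforms tend to zero in $L^1$ outside each $(1+\varepsilon)K$. Hence a subsequence of $\tilde P_N$ converges locally uniformly to some $g\in W$. Along it, $\|g\|_2\le\liminf\|P_N\|_N$ by Fatou's lemma.

Conversely, let $g$ be a Schwartz function with spectrum in the interior of $K$; such functions are dense in $W$. Let $P_N$ be the projection in $L^2(\mu)$ of $g_N=g(\Lambda(\cdot-x))$. Fourier inversion and (\ref{pass}) give $\|g_N-P_N\|_N\to0$. So $\|P_N\|_N\to\|g\|_2$, and $\tilde P_N\to g$ locally uniformly by the preceding paragraph.

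Let $b_N\to b$. The polynomial $k_N=w(x)\Lambda^{-n}\mathsf K_N(\cdot,x+b_N/\Lambda)$ minimizes $\|P\|_N^2-2\re\tilde P(b_N)$. Its norm is that of the functional $P\mapsto\tilde P(b_N)$, which is bounded by the compactness just proved. By the two preceding paragraphs, every subsequential limit of $\tilde k_N$ minimizes $\|g\|_2^2-2\re g(b)$ over $W$. The unique minimizer is the reproducing kernel of $W$ at $b$. $\Box$

\section{Asymptotics of the optimal cost}

Exact costs depend also on the small jumps.

\begin{assu}\label{A3}
$\Sigma=0$, and $\nu$ has a density $w\le Cw_0$ with $w(z)/w_0(z)\to1$ as $z\to0$. Here $w_0$ is positive, continuous off the origin and homogeneous of degree $-n-\alpha$, with $0<\alpha<2$.
\end{assu}

Let $\HH_0=L^2(w_0\,dz)$, with norm $\|\cdot\|_0$. This space embeds continuously in the tempered distributions, so its elements with spectrum in $K$ form a closed subspace $\BB$. Put
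\begin{equation}\label{kappa}
\kappa(\eta)=\dist_{\HH_0}(e_\eta,\BB)^2\big/\|e_\eta\|_0^2,\qquad \kappa(0)=0 .
\end{equation}
The function $\kappa$ is even and continuous, has values in $[0,1]$, and vanishes exactly on $K$.

\begin{lem}\label{scale}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, locally uniformly in $\eta\ne0$,
\[
\Lambda^{-\alpha}\dist(e_{\Lambda\eta},\PP_N)^2\to\kappa(\eta)\|e_\eta\|_0^2,\qquad\kappa_N(\Lambda\eta)\to\kappa(\eta).
\]
\end{lem}

Proof. Put $w_N(z)=\Lambda^{-n-\alpha}w(z/\Lambda)$. Then $\Lambda^{-\alpha}\|f(\Lambda\cdot)\|^2=\int|f|^2w_N$. Also $w_N\le Cw_0$, and $w_N\to w_0$ uniformly on compact annuli. Let $\eta_N\to\eta\neq0$. In particular,
\begin{equation}\label{psi}
2\Lambda^{-\alpha}\re\psi(\Lambda\eta_N)\to\|e_\eta\|_0^2 .
\end{equation}

Each $g\in\BB$ is smooth with polynomially bounded derivatives, and $g(0)=0$ since $w_0$ is not integrable at $0$. Fix $\phi$ with $\hat\phi\in C_c^\infty$ and $\phi(0)=1$. The functions $g(rz)\phi(tz)$ tend to $g$ in $\HH_0$ as $t\downarrow0$ and then $r\uparrow1$. Hence the Schwartz functions vanishing at $0$ with spectrum in the interior of $K$ are dense in $\BB$. For such a $g$,
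\[
g(\Lambda\cdot)=(2\pi)^{-n}\int\hat g(\xi)\,e_{\Lambda\xi}\,d\xi ,
\]
and its distance to $\PP_N$ tends to zero by Theorem \ref{main}. Therefore
\[
\limsup\Lambda^{-\alpha/2}\dist(e_{\Lambda\eta_N},\PP_N)\le\dist_{\HH_0}(e_\eta,\BB).
\]

For the converse, let $P_N=\Pi_Ne_{\Lambda\eta_N}$ and $g_N(z)=P_N(z/\Lambda)e^{-|z/\Lambda|^2}$. Since $e^{-2|z|^2}w_0\le Cw$, the $g_N$ are bounded in $\HH_0$. By (\ref{stop}), every weak subsequential limit $g$ belongs to $\BB$. On compact annuli $P_N(\cdot/\Lambda)$ has the same weak limit. Along the subsequence, lower semicontinuity gives
\[
\liminf\int|e_{\eta_N}-P_N(\cdot/\Lambda)|^2w_N\ge\|e_\eta-g\|_0^2 .
\]
This proves the first limit. The second follows from (\ref{kappaN}) and (\ref{psi}). $\Box$

\medskip
We also consider the general system of \cite{L2},
\begin{equation}\label{gen}
dx(t)=g(x(t-),v(t))\,dt+\sum_{\bm p}\gamma^{\bm p}(x(t-),v(t))\,dH^{\bm p}(t),\qquad x(0)=x_0\in\R^m,
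\end{equation}
with an arbitrary control domain and jump coefficient $\Gamma(x,v,z)=\sum\gamma^{\bm p}(x,v)P_{\bm p}(z)$. Suppose that the coefficients are measurable, and that $g$ and $\Gamma$ are Lipschitz in $x$ and bounded at $x=0$, uniformly in $v$. For $\Gamma$ this is meant in the norm of $\HH^m$. Let $x_N$ be the solution when the sum is restricted to $|\bm p|\le N$.

\begin{theorem}\label{worst}
Let $j\ge1$, and let $S_N$ be the supremum of $E_N(h(L(T)))$ over real $h$ with $\|D^jh\|_\infty\le1$. The following holds for large $N$.

1) Under Assumptions \ref{A1} and \ref{A2}, $c(\log N)^{-j-1}\le S_N\le C(\log N)^{-j}$.

2) If Assumption \ref{A3} also holds, then $S_N\ge c(\log N)^{-j}$.

3) Under all three assumptions, if $|D_z^j\Gamma|\le1$, then for every predictable control
\[
\E\sup_{t\le T}|x(t)-x_N(t)|^2\le C(\log N)^{\alpha-2j}.
\]
This order cannot be improved uniformly over such systems.
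\end{theorem}

Proof. Subtracting a Taylor polynomial, which costs nothing, we may suppose that $|D^ih(x)|\le C|x|^{j-i}$ for $i\le j$. The function $h_N=h\,\chi(|\cdot|/N)$ has bounded derivatives of order $j$. Since $L(T)$ has all moments, $(h-h_N)(L(T))$ is $O(1/N)$ in $L^2$.

Choose a Schwartz function $\phi$ with spectrum in $K/2$ and $\hat\phi=1$ near $0$. Put $b_N=h_N*\Lambda^n\phi(\Lambda\cdot)$. Taylor's formula gives
\begin{equation}\label{jack}
|h_N-b_N|\le C\Lambda^{-j},\qquad|\nabla(h_N-b_N)|\le C\Lambda^{1-j}.
\end{equation}
The spectrum of $b_N$ lies in $\Lambda K/2$, and $\|\hat b_N\|_1\le N^C$. By Theorem \ref{main}, $E_N(b_N(L(T)))\le N^Ce^{-N^c}$. This proves the upper bound in 1). For the lower bounds in 1) and 2), fix $\eta\notin K$ and use the real and imaginary parts of $c\Lambda^{-j}e^{i\Lambda\eta\cdot x}$, with Theorem \ref{main} and Lemma \ref{scale} respectively.

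For 3), apply the same construction to each coordinate $h$ of $\Gamma(x,v,\cdot)$, which vanishes at $z=0$. By (\ref{jack}),
$|h_N-b_N+b_N(0)|\le C\Lambda^{-j}\min(1,\Lambda|z|)$.
Hence $\dist(h,\PP_N)^2\le C\Lambda^{\alpha-2j}$. Now write
\[
\Gamma(x,v)-\Pi_N\Gamma(x_N,v)=(1-\Pi_N)\Gamma(x,v)+\Pi_N\big(\Gamma(x,v)-\Gamma(x_N,v)\big),
\]
and apply the inequalities of Doob and Gronwall. By Lemma \ref{scale}, the order is attained with $g=0$ and $\Gamma$ equal to the real or imaginary part of $c\Lambda^{-j}e_{\Lambda\eta}$. $\Box$

\medskip
We turn to individual payoffs. Let $A$ be an $l\times n$ matrix of rank $l$. Under Assumption \ref{A3}, $\re\psi(\xi)$ is comparable to $|\xi|^\alpha$ at infinity. So $AL(t)$ has a smooth density $\varrho_t$ vanishing at infinity, which depends continuously on $t>0$ in the supremum norm. Under Assumption \ref{A2} it is everywhere positive, as one sees by splitting off a compound Poisson process with positive jump density.

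\begin{theorem}\label{exact}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Let $h=h_0+h_1$ on $\R^l$, where $h_1$ is smooth with bounded derivatives of every positive order, and $h_0\in L^2$ has compact support. Suppose that $\int_{|u|>r}|\hat h_0|^2du=O(r^{-2\sigma})$ for some $\sigma>0$. Then
\begin{equation}\label{formula}
E_N\big(h(AL(T))\big)^2=\frac1{(2\pi)^l}\int_{\R^l}\big|\widehat{h_0\sqrt{\varrho_T}}(u)\big|^2\,\kappa\Big(\frac{A^\top u}{\log N}\Big)du+o\big((\log N)^{-2\sigma}\big).
\end{equation}
In particular, let $l=1$ and $Ax=a\cdot x$. Suppose that $h_0$ is real and smooth up to a point $k$ from both sides, and that its first discontinuous derivative there has order $j\ge0$ and jump $b$. Then
\begin{equation}\label{option}
\lim_{N\to\infty}(\log N)^{2j+1}E_N\big(h(a\cdot L(T))\big)^2=\frac{b^2\varrho_T(k)}\pi\int_{1/|a|_K}^\infty\frac{\kappa(ta)}{t^{2j+2}}\,dt\ \in(0,\infty).
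\end{equation}
\end{theorem}

\noindent\textbf{Proof}

Call a term negligible if it is $O(\Lambda^{-i})$ for every $i$. By Theorem \ref{worst}, the cost of $h_1$ is negligible.

\textsl{Step 1. Removing the low frequencies.} Choose $c$ so that $A^\top u\in K/2$ for $|u|\le3c$. Write $h_0=h^\flat+h^\sharp$, where $\widehat{h^\flat}(u)=\chi(|u|/c\Lambda)\hat h_0(u)$. The cost of $h^\flat$ is negligible by Theorem \ref{main}. The spectrum of $h^\sharp$ lies in $|u|\ge c\Lambda$, and $\|h^\sharp\|_2=O(\Lambda^{-\sigma})$.

Define $m(u)\in L^2(0,T;\HH)$ by
\[
m(u)(\tau)=e^{-\tau\psi(A^\top u)}(1-\Pi_N)e_{A^\top u}.
\]
Then $\|m(u)\|^2=\kappa_N(A^\top u)\le1$. The multiplier
\[
\MM f(\tau,y)=(2\pi)^{-l}\int e^{iu\cdot y}\hat f(u)\,m(u)(\tau)\,du
\]
is therefore a contraction from $L^2(\R^l)$ to $L^2(d\tau\,dy;\HH)$. By (\ref{Zexp}) and (\ref{cost}),
\begin{equation}\label{rep}
E_N\big(f(AL(T))\big)^2=\int_0^T\!\!\int\|\MM f(\tau,y)\|^2\varrho_{T-\tau}(y)\,dy\,d\tau .
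\end{equation}
This holds by superposition when $f$ has compact spectrum, and then for all $f\in L^2$ because $\varrho_T$ is bounded.

\textsl{Step 2. Freezing the density.} Fix a small $\tau_0>0$. By the Cauchy--Schwarz inequality and the growth of $\re\psi$, we have $\|\MM h^\sharp(\tau,y)\|=o(\|h^\sharp\|_2)$ uniformly in $y$ and $\tau\ge\tau_0$. For $\tau\le\tau_0$, the density $\varrho_{T-\tau}$ is uniformly close to $\varrho_T$. Letting $N\to\infty$ and then $\tau_0\to0$ in (\ref{rep}) gives
\begin{equation}\label{frozen}
E_N\big(h(AL(T))\big)=\|\sqrt{\varrho_T}\,\MM h^\sharp\|+o(\Lambda^{-\sigma}).
\end{equation}

\textsl{Step 3. Commuting the density with the multiplier.} We have
\[
\|e_{\xi+\eta}-e_\xi\|=\|e_\eta\|,\qquad\psi(\xi+\eta)-\psi(\xi)=\psi(\eta)-\int e_\xi e_\eta\,d\nu .
\]
Put $d=\re\psi(A^\top u)$. For fixed $v$ and large $|u|$, the second identity shows that $\psi(A^\top(u+v))-\psi(A^\top u)=O(\sqrt d)$. Hence
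\[
\|m(u+v)(\tau)-m(u)(\tau)\|\le C_v(1+\tau d)\,e^{-\tau d/2}.
\]
So $\|m(u+v)-m(u)\|\le C_vd^{-1/2}\to0$ as $|u|\to\infty$, uniformly in $N$. For a Schwartz function $\phi$, Minkowski's inequality and dominated convergence give
\[
\|\phi\,\MM h^\sharp-\MM(\phi h^\sharp)\|\le C\|h^\sharp\|_2\int|\hat\phi(v)|\sup_{|u|\ge c\Lambda}\|m(u+v)-m(u)\|\,dv=o(\Lambda^{-\sigma}).
\]
By uniform approximation, the left side is also $o(\Lambda^{-\sigma})$ for $\phi=\sqrt{\varrho_T}$.

Now take $\phi\in C_c^\infty$ equal to $\sqrt{\varrho_T}$ near the support of $h_0$. Away from that support $h^\sharp$ is negligible in $L^2$. Thus, up to a negligible term, $\sqrt{\varrho_T}\,h^\sharp$ equals $\phi h^\sharp=\sqrt{\varrho_T}\,h_0-\phi h^\flat$. Up to another negligible term, $\phi h^\flat$ has spectrum in $|u|\le3c\Lambda$, where $\|m(u)\|\le\exp(-N^{c'})$ for some $c'>0$. So (\ref{frozen}) becomes
\[
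E_N\big(h(AL(T))\big)=\|\MM(h_0\sqrt{\varrho_T})\|+o(\Lambda^{-\sigma}),
\]
and both sides are $O(\Lambda^{-\sigma})$.

\textsl{Step 4. Passing to the limit.} Plancherel's theorem now gives (\ref{formula}) with $\kappa_N(A^\top u)$ in place of $\kappa(A^\top u/\Lambda)$. The function $h_0\sqrt{\varrho_T}=\phi h_0$ satisfies the same Fourier tail bound as $h_0$. For $|u|\le c\Lambda$ both multipliers are negligible. For $c\Lambda\le|u|\le r\Lambda$ their difference tends to zero uniformly, by Lemma \ref{scale}. The range $|u|>r\Lambda$ contributes $O((r\Lambda)^{-2\sigma})$. Letting $r\to\infty$ proves (\ref{formula}).

In the special case, integration by parts gives
\[
\big|\widehat{h_0\sqrt{\varrho_T}}(u)\big|^2\sim b^2\varrho_T(k)\,|u|^{-2j-2}\qquad(|u|\to\infty).
\]
Take $\sigma=j+1/2$ and substitute $u=\Lambda t$ to obtain (\ref{option}). $\Box$

\medskip
The constant is explicit for the one-dimensional normal inverse Gaussian process with $q(z)=a|z|-bz$. Here $w_0$ is a multiple of $z^{-2}$. The inner product of $e_\eta$ and $e_{\eta'}$ in $\HH_0$ is then a multiple of $|\eta|+|\eta'|-|\eta-\eta'|$, the covariance of two-sided Brownian motion. The proof of Lemma \ref{scale} shows that $\BB$ is the closed span of the $e_\eta$ with $|\eta|\le a/\pi$. Hence $\kappa(\eta)=(1-a/(\pi|\eta|))_+$, and
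\[
E_N\big(1_{\{L(T)>k\}}\big)^2\sim\frac{\varrho_T(k)}{2a\log N},\qquad
E_N\big((k-L(T))_+\big)^2\sim\frac{\pi^2\varrho_T(k)}{12\,(a\log N)^3}.
\]
Asymptotically, halving the error $E_N$ for the digital payoff requires replacing $N$ by $N^4$.

\section{Conclusions}

Under Assumptions \ref{A1} and \ref{A2}, the Teugels martingales of order at most $N$ reach the frequencies in $(\log N)K$ and no others, up to a factor $1+o(1)$. The body $K$ depends only on the sums of the decay rates in opposite directions. Truncation therefore converges logarithmically in the worst case, but the mixed martingales can be much more efficient than those of a single coordinate, and can be complete when those of no projection are. The lower bounds use a lower bound on the L\'evy density. The exact constants for the cost are proved for the quadratic problem (\ref{sys}), with stable-like small jumps and no Gaussian part.

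\begin{thebibliography}{99}
\bibitem{Ak} N.I. Akhiezer, The Classical Moment Problem, Oliver and Boyd, 1965.
\bibitem{BK} P. Bizeul, B. Klartag, Polynomial approximation in $L^2$ of the double exponential via complex analysis, preprint, 2025.
\bibitem{Co} A. Cohen, Fractal uncertainty in higher dimensions, Ann. of Math. 202 (2025).
\bibitem{CNS} J.M. Corcuera, D. Nualart, W. Schoutens, Completion of a L\'evy market by power-jump assets, Finance Stoch. 9 (2005).
\bibitem{dJ} M. de Jeu, Determinate multidimensional measures, the extended Carleman theorem and quasi-analytic weights, Ann. Probab. 31 (2003).
\bibitem{DE} P. Di Tella, H.-J. Engelbert, The chaotic representation property of compensated-covariation stable families of martingales, Ann. Probab. 44 (2016).
\bibitem{FGR} G. Freud, A. Giroux, Q.I. Rahman, Sur l'approximation polynomiale avec poids $\exp(-|x|)$, Canad. J. Math. 30 (1978).
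\bibitem{Ga} M.I. Ganzburg, Limit theorems of polynomial approximation with exponential weights, Mem. Amer. Math. Soc. 192 (2008).
\bibitem{Ho} L. H\"ormander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.
\bibitem{KWu} F. Koehler, B. Wu, Constructive approximation under Carleman's condition, with applications to smoothed analysis, preprint, 2025.
\bibitem{KM} T. Kriecherbauer, K.T.-R. McLaughlin, Strong asymptotics of polynomials orthogonal with respect to Freud weights, Int. Math. Res. Not. (1999).
\bibitem{KL} A. Kro\'o, D.S. Lubinsky, Christoffel functions and universality in the bulk for multivariate orthogonal polynomials, Canad. J. Math. 65 (2013).
\bibitem{KW} H. Kunita, S. Watanabe, On square integrable martingales, Nagoya Math. J. 30 (1967).
\bibitem{L1} J. Lin, Chaotic and predictable representations for multidimensional L\'evy processes, preprint, 2011.
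\bibitem{L2} J. Lin, A general stochastic maximum principle for optimal control of stochastic systems driven by multidimensional Teugel's martingales, arXiv:1205.6315.
\bibitem{LMT} Y. Lin, Q. Meng, M. Tang, Viscosity solutions of Hamilton--Jacobi--Bellman equations for control systems driven by Teugels martingales, arXiv:2604.04478.
\bibitem{Lu} D.S. Lubinsky, Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\R$, Israel J. Math. 153 (2006).
\bibitem{MMT} X. Ma, Q. Meng, S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, arXiv:2612.33013.
\bibitem{NT} P. Nevai, V. Totik, Weighted polynomial inequalities, Constr. Approx. 2 (1986).
\bibitem{NS1} D. Nualart, W. Schoutens, Chaotic and predictable representations for L\'evy processes, Stochastic Process. Appl. 90 (2000).
\bibitem{NS2} D. Nualart, W. Schoutens, Backward stochastic differential equations and Feynman--Kac formula for L\'evy processes, with applications in finance, Bernoulli 7 (2001).
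\bibitem{Pe} L.C. Petersen, On the relation between the multidimensional moment problem and the one-dimensional moment problem, Math. Scand. 51 (1982).
\bibitem{TZ} M. Tang, Q. Zhang, Optimal variational principle for backward stochastic control systems associated with L\'evy processes, arXiv:1010.4744.
\end{thebibliography}

\end{document}
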